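# Tight Depth–Width Bounds for Visual Autoregressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Visual AutoRegressive (VAR) model generates an $n$-pixel image through $\Theta(\log n)$ scales of growing resolution. The known circuit complexity bound for VAR treats a constant number of scales and exhibits no distribution that the model fails to generate. We prove an unconditional and tight sampling lower bound for real-valued VAR with all of its scales. There is a Gaussian image distribution for which the least width of a VAR model with $L$ blocks per scale is
$$2^{\Theta\left(1+\sqrt{(\log n)/L}\right)}.$$
A full-resolution transformer of the same total depth samples this distribution with constant width, and a one-block next-token transformer samples it with width $O(\log n)$. The lower bound allows softmax attention with arbitrary weights, feed-forward networks of any size, and arbitrary position embeddings. For standard smooth networks with weights of magnitude at most $2^{\mathrm{poly}(n)}$, it also holds at Wasserstein error $2^{-\mathrm{poly}(n)}$. When scales communicate through tokens of constant dimension, exact generation for an explicit conditional task requires width $n^{\Theta(1/L)}$.

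## 1 Introduction

Image generators differ in where they spend their depth. A diffusion transformer [PX23] runs every layer on its full token grid. A next-token model emits one position at a time. The VAR model [TJY+24] starts from a single token and repeatedly predicts a finer token map. It performs $\Theta(\log n)$ sequential steps while processing only $O(n)$ tokens, so it appears to obtain logarithmic depth at the price of constant depth.

Ke, Li, Liang, Shi and Song [KLL+25] began the study of what this design cannot express by placing VAR in uniform $\mathsf{TC}^0$. Three gaps remain. Their theorem assumes $O(1)$ layers in total, and hence $O(1)$ scales. It excludes efficiently computable functions only under conjectures such as $\mathsf{TC}^0\ne\mathsf{NC}^1$. Finally, it concerns computing functions, whereas a generator only has to produce a distribution, which can be much easier [Vio12]. We therefore ask:

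> *Is there an image distribution that other generators produce cheaply but VAR cannot, and how much depth do its scales really supply?*

We answer both parts for real-valued tokens. Our target is a Gaussian image whose patches are differently filtered copies of one random patch. Each filter is a fast Walsh–Hadamard transform with random gains. The least width needed to sample this image is as follows.

| Generator | Least width |
|---|---|
| VAR with $L$ blocks per scale | $2^{\Theta(1+\sqrt{(\log n)/L})}$ |
| Full resolution with $R$ blocks in total | $2^{\Theta(1+(\log n)/R)}$ |
| Next-token with one block | $O(\log n)$ |

On this target, a VAR model of width $d$ is worth $\Theta(L\log d)$ full-resolution blocks, although it runs $\Theta(L\log n)$ blocks.

The proof examines the Jacobian of the generator. A correct sampler must be tangent to the support of the target, but it may use any basis of that subspace. Maximal minors remove this freedom. We show that the minors of the target have many linearly independent products as functions of the gains. For a pyramid, the Taylor polynomials of those products lie in a smaller space.

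Our contributions are the following.

- We prove a sampling lower bound for every resolution schedule, for exact sampling (Theorem 5.6) and approximate sampling (Theorem 5.7).
- We match it for VAR and for full-resolution transformers, and separate VAR from next-token generation (Theorem 5.10). To our knowledge, this is the first unconditional depth–width tradeoff for next-scale generation.
- We prove a polynomial width lower bound for conditional generation with narrow tokens (Theorem 6.2).

**Scope.** As in the formulation of [KLL+25], and in continuous variants such as [RYH+24], tokens need not be quantized. Quantizers are allowed in the exact bound, but that bound is uninformative for a model with finitely many outputs. Arithmetic is exact, the constants are large, and we prove nothing at constant accuracy. We claim no lower bound against $\mathsf{TC}^0$.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects tools. Section 4 defines the generators and the target. Section 5 proves the main result. Section 6 treats narrow tokens, and Section 7 concludes.

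## 2 Related Work

### 2.1 Circuit Complexity and Generative Models

Constant-depth transformers lie in uniform $\mathsf{TC}^0$ [MS23, Chi24], and [KLL+25] extends this to the components of VAR. Jiang, Haghtalab and Chen [JHC25] compare diffusion language models with circuits as samplers, and prove a lower bound for $\mathsf{AC}^0$ predictors. Sampling lower bounds for Boolean circuits were developed by Viola [Vio12] and by Lovett and Viola [LV12]. These lower bounds do not cover unrestricted softmax attention.

### 2.2 Limitations of Transformers and Visual Generators

Communication arguments give lower bounds for one attention layer [SHT23] and for shallow decoder-only transformers [CPW24]. The latter paper also shows that Boolean lower bounds for bidirectional transformers would imply new circuit lower bounds. We avoid this barrier by requiring accurate real outputs. Dooley et al. [DYZ+26] obtain inexpressible functions for real-valued transformers from VC dimension. All of these results concern functions rather than distributions.

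For generators, Koehler, Mehta and Risteski [KMR21] study the depth needed by normalizing flows. Li et al. [LBKO26] show empirically that independent sampling within a scale harms VAR. Our obstruction is different, since it persists when attention mixes fresh noise within each scale.

### 2.3 Algebraic Lower Bounds

Measuring a matrix by the dimension spanned by products of its entries is due to Shoup and Smolensky [SS96]. Raz [Raz10] and Kumar and Volk [KV19] use products of slightly sublinear length to prove bounded-depth lower bounds. This line of work is the closest to ours, and Lemma 5.2 adapts its count. It treats circuits that compute a prescribed matrix or polynomial, whereas we must handle softmax and an unknown basis.

Generic butterfly matrices were studied by dimension counting in [GHIL13]. We also borrow three classical ideas: counting Taylor monomials [BP89], bounding derivatives of semialgebraic functions outside small sets [YC04], and using diagonal leading terms of minors [Stu93].

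## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 recalls facts about polynomials and derives a selection lemma.

### 3.1 Basic Notations

Logarithms have base two. The image has $n=4^K$ pixels, where $n$ exceeds a sufficiently large absolute constant. We set
$$m:=\sqrt n/2,\qquad h:=\log m .$$
For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry, and $\|\cdot\|_2$ is the Euclidean or operator norm. Wasserstein distance means the infimum of $\mathbb E\|X-Y\|$ over couplings. The notation $\mathrm{poly}(\cdot)$ hides only absolute constants, and smooth means $C^\infty$.

### 3.2 Basic Tools

**Definition 3.1 (Complexity).** Let $\Delta\ge2$. A semialgebraic set has *complexity at most $\Delta$* if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $\Delta$.

**Lemma 3.2 (Quantifier elimination, Theorem 14.16 of [BPR06]).** If $Z\subseteq\mathbb R^N$ has complexity at most $\Delta$, then $\{x:\exists y\,\forall z\ (x,y,z)\in Z\}$ has complexity at most $\Delta^{\mathrm{poly}(N)}$.

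**Lemma 3.3 (Remez inequality of [BG73], and Markov's inequality).** Let $f$ be a polynomial of degree at most $\kappa$ on a cube $Q\subset\mathbb R^N$ of side $\delta$. If $|f|\le\eta$ on a fraction $\lambda$ of $Q$, then $|f|\le(4N/\lambda)^\kappa\eta$ on $Q$. Moreover, $|\partial_if|\le(2\kappa^2/\delta)\max_Q|f|$ on $Q$.

The next lemma chooses solutions of a polynomial system smoothly, in such a way that small coordinates have small derivatives.

**Lemma 3.4 (Selection).** Let $\Gamma\ge2$ and $T\ge1$. Let $Z\subseteq[-\Gamma,\Gamma]^N$ be a compact set of pairs $(x,y)$ with complexity at most $\Delta$. Suppose its projection $X$ to the $x$-coordinates has volume at least $1/\Gamma$. Then there are a point $x_0$ and an analytic map $\sigma$ near $x_0$ such that $(x,\sigma(x))\in Z$ and
$$|\partial^\alpha\sigma_i(x_0)|\le(\Delta\Gamma)^{\mathrm{poly}(N,T)}\max_Z|y_i|\qquad\text{for all $i$ and all }|\alpha|\le T.$$

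*Proof.* Let $\sigma(x)$ be the lexicographically least point of the fiber above $x$. Fix a coordinate $f=\sigma_i$. By Lemma 3.2, its graph has complexity at most $\Delta_1=\Delta^{\mathrm{poly}(N)}$.

*Analyticity.* Let $P(x,z)$ be the square-free part of the product of the nonzero polynomials defining the graph. The graph has empty interior, so $P$ vanishes on it. Since $X$ has positive volume, $P$ involves $z$. The resultant $P_*(x)$ of $P$ and $\partial_zP$ is therefore a nonzero polynomial of degree at most $2\Delta_1^2$.

Put $U=X\cap\{P_*\ne0\}$. For $x\in U$, the number $f(x)$ is a simple root of $P(x,\cdot)$. Exactly one irreducible factor of $P$ vanishes there, so all defining polynomials keep their signs along the nearby branch of roots. That branch thus lies in the graph. Hence $U$ is open and $f$ is analytic on $U$. As $X$ is closed, $U$ is a union of components of $\{P_*\neq0\}$.

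*Sign changes.* Implicit differentiation gives, for $|\alpha|\ge1$,
$$\partial^\alpha f=\frac{P_\alpha(x,f)}{\partial_zP(x,f)^{2|\alpha|-1}},\qquad \deg P_\alpha\le2|\alpha|\Delta_1 .$$
A line meets $U$ in at most $2\Delta_1^2+1$ intervals. Over each interval, the graph of $f$ lies in an irreducible plane curve of degree at most $\Delta_1$. By Bézout's theorem, $\partial^\alpha f$ either vanishes throughout the interval or has at most $2|\alpha|\Delta_1^2$ zeros in it. So for each $|\alpha|<T$ and each axis-parallel line, the part of the line in $U$ splits into at most $\Delta_2=O(T\Delta_1^4)$ intervals on which $\partial^\alpha f$ is monotone.

*Derivative bounds.* Let $\eta=\max_Z|y_i|$. If $\eta=0$, all derivatives vanish. Otherwise, for a parameter $H\ge1$, define
$$U_\alpha=\{x\in U:|\partial^\alpha f(x)|\le\eta H^{|\alpha|}\}.$$
Then $U_0=U$. On a line in direction $e_j$, the integral of $|\partial^{\alpha+e_j}f|$ over $U_\alpha$ is at most $2\Delta_2\eta H^{|\alpha|}$. Therefore
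$$\mathrm{vol}(U_\alpha\setminus U_{\alpha+e_j})\le2\Delta_2(2\Gamma)^N/H .$$
There are at most $N^2(N+1)^T$ triples $(i,j,\alpha)$. For a suitable $H=(\Delta\Gamma)^{\mathrm{poly}(N,T)}$, these exceptional sets have total volume below $1/\Gamma$. Choose $x_0\in X$ outside them and outside the zero sets of the resultants. ∎

## 4 Model Formulation

Section 4.1 defines a general generator, and Section 4.2 identifies VAR as a special case. Section 4.3 gives the regularity condition used for approximate sampling. Section 4.4 defines the target.

### 4.1 Layers and Generators

A *token* is a vector in $\mathbb R^d$, where $d\ge2$ is the *width*. A map on $\mathbb R^d$ is *piecewise smooth* if $\mathbb R^d$ is a countable union of Borel sets, on each of which the map agrees with a smooth map defined on an open superset.

**Definition 4.1 (Layers).** There are three kinds of layers of *size* $s\ge1$.

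- A *tokenwise layer* maps $(z_1,\dots,z_s)$ to $(f_1(z_1),\dots,f_s(z_s))$. The maps $f_i:\mathbb R^d\to\mathbb R^d$ are arbitrary piecewise smooth maps.
- An *attention layer* takes tokens $(q_i,k_i,z_i)_{i\le s}$. Its channels are partitioned into heads, and each head has a fixed mask with nonempty rows. On the channels of one head it outputs
$$o_i=\sum_j\alpha_{ij}z_j,\qquad\alpha_{ij}=\exp(\langle q_i,k_j\rangle-\zeta_i),\qquad\zeta_i=\ln\sum_j\exp\langle q_i,k_j\rangle,$$
where both sums run over the unmasked $j$.
- A *convolution layer* has $s$ shared matrices $W_1,\dots,W_s\in\mathbb R^{d\times d}$. At any number of positions $i$, it maps $(z_{i,1},\dots,z_{i,s})$ to $\sum_jW_jz_{i,j}$ plus a bias.

Tokenwise layers include ReLU and GELU networks of any size, layer normalization, position embeddings and vector quantization.

**Definition 4.2 (Generator).** An *architecture* $\mathcal A$ consists of a standard Gaussian noise vector $\xi$ of any finite dimension, a nonempty finite sequence of layers, and a *wiring*. The wiring expresses the input of each layer, and finally the image, as a linear function with rational coefficients of $\xi$ and all earlier layer outputs. A *generator* $G$ is an architecture together with a choice of tokenwise maps and convolution weights.

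Wiring is free. It covers bicubic interpolation, pooling, residual connections and access to cached keys and values.

**Definition 4.3 (Weighted depth).** Let $C_0=2000$. If the layers of $\mathcal A$ have sizes $s_1,s_2,\dots$, its *weighted depth* is
$$\Lambda(\mathcal A):=\sum_\ell\log\Big(1+\frac{d^{C_0}s_\ell}{n}\Big).$$
We call $\mathcal A$ *shallow* if $\Lambda(\mathcal A)<h/100$.

### 4.2 The VAR Generator

**Definition 4.4 (VAR and full-resolution generators).** A *block at scale $k$* is a group of at most four layers, each of size at most $9\cdot4^k$. An *$(L,d)$-VAR generator* has width $d$ and at most $L$ blocks at each scale $k\in\{0,\dots,K\}$. An *$(R,d)$-full-resolution generator* has width $d$ and at most $R$ blocks, all at scale $K$.

A transformer block on $4^k$ tokens is a block at scale $k$, even when it attends to all coarser scales. A $3\times3$ convolution has size $9$ at every resolution. Thus the three phases of [KLL+25], namely the transformer, feature map reconstruction and the decoder, fit this definition with $L=O(1)$ when they are run over all $K+1$ scales.

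Any other fixed growth ratio changes $L$ by a constant factor. We impose no order on the blocks, so U-Nets are included as well. For iterative samplers, blocks are counted over all sampling steps.

### 4.3 Regular Generators

We attach $s$ *sites* to each layer of size $s$. At a given noise vector, site $i$ holds the following numbers.

- In a tokenwise layer, it holds the Jacobian $Df_i(z_i)$.
- In an attention layer, it holds $q_i,k_i,z_i,o_i$ and the number $\zeta_i$ of each head.
- In a convolution layer, it holds $W_i$.

Each site holds at most $5d^2$ numbers. We write $\theta$ for the vector of all site parameters.

An architecture has *description size at most $p$*, for an integer $p\ge n$, if it has at most $p$ scalar noise coordinates, layer inputs and layer outputs in total, and its wiring coefficients are ratios of $p$-bit integers. There are at most $2^{\mathrm{poly}(p)}$ such architectures.

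**Definition 4.5 (Regular generator).** A generator $G$ is *$p$-regular* if the following conditions hold.

- Its description size is at most $p$, and its tokenwise maps are smooth.
- $\|\theta\|\le2^p$ whenever $\|\xi\|\le p$.
- $G$ extends holomorphically to the complex points within distance $2^{-p}$ of the real box $\|\xi\|\le p$, and $\|G\|\le2^p$ there.

**Remark 4.6.** Consider a network with $\mathrm{poly}(n)$ description size and $\mathrm{poly}(n)$ units, built from affine maps, GELU, attention, and layer normalization with stabilizer at least $2^{-\mathrm{poly}(n)}$. If its weights have magnitude at most $2^{\mathrm{poly}(n)}$, it is $\mathrm{poly}(n)$-regular. Indeed, each operation grows at most linearly, so all activations are at most $2^{\mathrm{poly}(n)}$. Within complex distance $2^{-\mathrm{poly}(n)}$ of such activations, each operation is holomorphic with derivative at most $2^{\mathrm{poly}(n)}$. These bounds survive polynomially many compositions.

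### 4.4 The Butterfly Distribution

Divide the image into $4m$ patches of $m$ pixels. Index patches by $0\le i<4m$. Identify a position $0\le j<m$ with its bits $(j_1,\dots,j_h)$, least significant first. Let $j^{u\to0}$ and $j^{u\to1}$ denote $j$ with bit $u$ set to $0$ and $1$.

**Definition 4.7 (Butterfly distribution).** Given *gains* $v=(v_{i,u,j})$ with $0\le u\le h$, and given $x\in\mathbb R^m$, define
$$y_{i,0,j}=v_{i,0,j}\,x_j,\qquad y_{i,u,j}=v_{i,u,j}\big(y_{i,u-1,j^{u\to0}}+(-1)^{j_u}y_{i,u-1,j^{u\to1}}\big).$$
Write $y_{i,h,\cdot}=B_i(v)x$, and stack the matrices $B_i(v)$ into $M(v)\in\mathbb R^{n\times m}$. For $v\in\mathcal V:=[1,2]^{n(h+1)}$, let $\mu_v$ be the law of $M(v)x$ with $x\sim\mathcal N(0,I_m)$.

In each patch there is exactly one path from input $c$ to output $j$. Hence
$$M(v)_{(i,j),c}=\pm\prod_{u=0}^hv_{i,u,(j_1,\dots,j_u,c_{u+1},\dots,c_h)}.\tag{1}$$
For $v\in\mathcal V$, every stage $u\ge1$ has singular values in $[\sqrt2,2\sqrt2]$. It follows that $\|B_i(v)^{-1}\|_2\le1$ and $\|M(v)\|_2\le n$.

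## 5 Complexity of VAR Generation

Sections 5.1 and 5.2 bound the space spanned by products of Jacobian entries. Section 5.3 finds many independent products of minors of the target, and Section 5.4 compares the two counts. Sections 5.5 and 5.6 pass from Jacobians to distributions. Section 5.7 gives the constructions, and Section 5.8 states the main result.

### 5.1 Jacobians of the Layers

From now on we treat $\theta$ as a vector of free variables. We call $\theta$ *admissible* if $\langle q_i,k_j\rangle\le\zeta_i$ for every unmasked pair in every head. The site parameters of an actual computation are admissible.

A matrix function of $\theta$ is *local* if each entry is a linear combination of entire functions, each of which depends on at most two sites of every layer.

**Lemma 5.1 (The Jacobian is local).** Each architecture has a local matrix function $\Phi$ such that $DG(\xi)=\Phi(\theta)$ whenever the tokenwise maps are smooth near their inputs. If the description size is at most $p$, each entry of $\Phi$ is a polynomial in $\theta$ and the exponentials $\alpha_{ij}$. This polynomial has degree at most $\mathrm{poly}(p)$, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}(p)}$.

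*Proof.* Every nonzero Jacobian entry of a tokenwise or convolution layer is a single site parameter. For one attention head, differentiation gives
$$\mathrm do_i=\sum_j\alpha_{ij}\Big(\mathrm dz_j+(z_j-o_i)\big(\langle\mathrm dq_i,k_j\rangle+\langle q_i,\mathrm dk_j\rangle\big)\Big).$$
The coefficients in summand $j$ depend only on sites $i$ and $j$.

By the chain rule, an entry of $DG$ is a sum over paths that visit each layer at most once. Each path contributes a product of wiring coefficients and one of the above terms from every visited layer. There are at most $p$ layers, with $\mathrm{poly}(p)$ choices at each, and wiring coefficients have magnitude at most $2^p$. The bounds follow. ∎

For a set $S$ of $m$ noise coordinates, $\Phi_S$ denotes the corresponding $n\times m$ submatrix.

### 5.2 Counting Products of Jacobian Entries

**Lemma 5.2 (Few Taylor polynomials).** Let $\Phi$ be local, and let $\theta(v)$ be smooth near $v_0$. For integers $t,T\ge1$, put $\Lambda_t=\sum_\ell\log(1+s_\ell/(2t))$. Consider all products of at most $t$ entries of $\Phi(\theta(v))$. Their degree-$T$ Taylor polynomials at $v_0$ span a space of dimension at most
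$$2^{\,8t\Lambda_t+5T\log d}.$$

*Proof.* Put $u_\ell=\min(2t,s_\ell)$ and $D=5d^2$. Each product is a linear combination of entire functions that depend on only $u_\ell$ sites of layer $\ell$, for every $\ell$.

We have $\log\binom{s_\ell}{u_\ell}\le4t\log(1+s_\ell/(2t))$. This is trivial if $s_\ell\le2t$. Otherwise it follows from $\binom su\le(\mathrm es/u)^u$ and $\mathrm ex\le(1+x)^2$. So there are at most $2^{4t\Lambda_t}$ choices of sites.

Fix one choice. Since $\min(1,x)\le\log(1+x)$ for $x\ge0$, the chosen sites hold $V\le2tD\Lambda_t$ parameters. The differences $\theta_j(v)-\theta_j(v_0)$ vanish at $v_0$. Hence, up to order $T$, any entire function of these parameters is a linear combination of monomials of degree at most $T$ in the differences. The number of such monomials is
$$\binom{V+T}T\le(1+1/D)^V(D+1)^T\le2^{4t\Lambda_t}d^{5T}.$$
The first inequality says that a binomial probability with success rate $1/(D+1)$ is at most one. Multiplying the two counts proves the lemma. ∎

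The bound does not depend on the sizes of the weights or logits. They affect only the coefficients of the linear combinations.

### 5.3 Minors of the Butterfly

Fix an integer $1\le a\le h/4$, and put $b=2^a$ and $g=\lceil h/a\rceil$. Split each position $c$ into *digits* $c^1,\dots,c^g$ of $a$ bits each, where the last digit may be shorter. Thus $c^1$ is the residue of $c$ modulo $b$.

Call the stages $0,a,\dots,(g-1)a,h$ and their gains *active*. By (1), each entry of $M(v)$ has degree $g+1\le2h/a$ in the active gains.

Let $X$ be an $n\times m$ matrix of indeterminates. The *active part* of a monomial in $X$ is the monomial in the active gains that results from substituting $X=M(v)$.

Let $\mathcal C$ be a residue class of positions modulo $b$. A *routing* of $\mathcal C$ is a map $\rho:\mathcal C\to\{0,\dots,m-1\}$ such that, for every $e\in\{1,\dots,g\}$, the map
$$\tau_e(c):=\big(\rho(c)^1,\dots,\rho(c)^{e-1},c^{e+1},\dots,c^g\big)$$
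is injective on $\mathcal C$.

**Lemma 5.3 (Routings).**

- **Part 1.** Every residue class has at least $2^{hm/(4b)}$ routings.
- **Part 2.** For each patch $i$, choose a routing $\rho_i$ and a subset $I_i$ of its domain. Let $\omega=\prod_i\prod_{c\in I_i}X_{(i,\rho_i(c)),c}$. No other monomial in $X$ has the same active part as $\omega$.

*Proof.* **Part 1.** The map $\tau_1$ is injective because $c^1$ is fixed. Suppose that $\tau_e$ is injective for some $e<g$. Its domain and codomain both have $m/b$ elements, so it is a bijection.

Group the inputs by all digits of $\tau_e(c)$ other than $c^{e+1}$. Then $\tau_{e+1}$ is injective exactly when the digits $\rho(c)^e$ are distinct within each group. For $e\le g-2$, there are $m/b^2$ groups of size $b$, which gives $(b!)^{m/b^2}$ choices. For $e=g-1$, the groups have size at most $b$, so a choice exists. The last digit of $\rho$ is unrestricted.

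Since $b!\ge b^{b/2}$, the logarithm of the number of routings is at least
$$\frac{(g-2)am}{2b}\ge\frac{(h-2a)m}{2b}\ge\frac{hm}{4b}.$$

**Part 2.** View a monomial as a multiset of paths. Its active part records the multiset of nodes visited in each patch at each active stage. Let $\omega'$ have the same active part as $\omega$. Then $\omega'$ has exactly one path starting at each starting node of $\omega$, and no other paths.

Number the active stages from $0$ to $g$. Between active stages $e-1$ and $e$, a path changes only digit $e$. For the path of $\omega$ starting at $c$, the unchanged digits form $\tau_e(c)$. These strings are distinct within a patch. So each recorded node at active stage $e-1$ can reach only one recorded node at active stage $e$. By induction, every path of $\omega'$ has the same endpoint as the path of $\omega$ with the same start. Hence $\omega'=\omega$. ∎

**Lemma 5.4 (Many independent products of minors).** Let $r=3m/b$ and $t=rm$. There is a family $(F_\pi)_{\pi\in\Pi}$ with $2^{th/6}\le|\Pi|\le m^n$ that has the following properties.

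- **Part 1.** Each $F_\pi(X)$ is a product of $r$ minors of $X$ of order $m$. In particular, $F_\pi(XA)=(\det A)^rF_\pi(X)$ for every $m\times m$ matrix $A$.
- **Part 2.** Fix the inactive gains anywhere in $[1,2]$. For any real numbers $\lambda_\pi$, the polynomial $\sum_\pi\lambda_\pi F_\pi(M(v))$ in the active gains has a coefficient of absolute value at least $\max_\pi|\lambda_\pi|$.

*Proof.* In patch $i$, use the residue class $c\equiv i\pmod b$. Fix one routing for every patch outside the range $m\le i<3m$. Let $\Pi$ consist of all ways to choose routings for the $2m$ patches inside this range. By Lemma 5.3, $\log|\Pi|\ge hm^2/(2b)=th/6$. The upper bound on $|\Pi|$ is immediate.

For $\pi=(\rho_i)$, define
$$F_\pi(X)=\prod_{\beta=0}^{r-1}\det\Big[X_{(b\beta+j,\ \rho_{b\beta+j}(j)),\ c}\Big]_{0\le j,c<m}.$$
All patch indices are below $4m$, and $j$ belongs to the residue class of patch $b\beta+j$. This proves Part 1.

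Let $\omega_\pi$ be the product of the diagonal entries of these $r$ matrices. A pair consisting of a patch $i$ and a column $c$ occurs in $\omega_\pi$ at most once, namely for $\beta=(i-c)/b$. If $m\le i<3m$, every $c\equiv i\pmod b$ occurs. Hence $\omega_\pi$ determines $\pi$, and it has the form in Part 2 of Lemma 5.3.

Give $X_{(i,j),c}$ weight $ic$. By the rearrangement inequality, the diagonal is the unique heaviest term of each determinant. So $F_\pi$ equals $\omega_\pi$ plus strictly lighter terms. The weight of $\omega_\pi$ does not depend on $\pi$. Therefore $\omega_\pi$ has coefficient $1$ in $F_\pi$ and coefficient $0$ in every other $F_{\pi'}$.

Now substitute $X=M(v)$. By Lemma 5.3, only $\omega_\pi$ contributes to its own active part. The coefficient of that active part is $\pm\lambda_\pi$ times a product of inactive gains, each at least one. ∎

### 5.4 Separating Jacobians from the Target

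**Proposition 5.5 (No shallow basis).** There is an absolute integer $C_1$ with the following property. Let $\mathcal A$ be shallow with description size at most $p$, let $S$ be a set of $m$ noise coordinates, and let $\Gamma\ge2^p$. Let $\mathrm{Bad}(\mathcal A,S,\Gamma)$ consist of those $v\in\mathcal V$ for which some admissible $\theta$ and some $A\in\mathbb R^{m\times m}$ satisfy
$$\|\theta\|,\|A\|\le\Gamma,\qquad|\det A|\ge1/\Gamma,\qquad\|\Phi_S(\theta)-M(v)A\|\le\Gamma^{-p^{C_1}}.$$
Then $\mathrm{Bad}(\mathcal A,S,\Gamma)$ has volume at most $1/\Gamma$.

*Proof.* Suppose the volume is larger, and put $\eta=\Gamma^{-p^{C_1}}$. Every $\mathrm{poly}(p)$ below is independent of $C_1$. Because $p\ge n$ and $n$ is large, we may assume $p^{C_1}\le2^p$.

*Step 1: parameters.* There is at least one layer, so shallowness gives $2000\log d<\log n+h/100\le4h$. Hence $a:=\lceil120\log d\rceil\le h/4$. Take $r,t,\Pi$ from Lemma 5.4, and set $T=(g+1)t\le2ht/a$.

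Since $1/(2t)=2b/(3n)\le d^{121}/n$, we have $\Lambda_t\le\Lambda(\mathcal A)$. Thus
$$8t\Lambda_t+5T\log d<\frac{8th}{100}+\frac{th}{12}<\frac{th}6\le\log|\Pi|.\tag{2}$$

*Step 2: replacing the exponentials.* Let $H=\lceil\ln(1/\eta)+\mathrm{poly}(p)\ln\Gamma\rceil$. At an admissible $\theta$, all exponents are nonpositive. Replace an exponential by zero if its exponent is below $-H$. Otherwise replace it by the degree-$10H$ Taylor polynomial of $\exp$ at zero. Each replacement has error at most $\mathrm e^{-H}$. By Lemma 5.1, for a large enough polynomial in the definition of $H$, the matrix $\Phi_S(\theta)$ changes by at most $\eta$.

There are at most $2^{\mathrm{poly}(p)}$ patterns of replacements. Each gives a polynomial matrix function $\widetilde\Phi$ that is still local. For one of these patterns, the compact set
$$Z=\left\{(v,\theta,A,E):\begin{array}{l}v\in\mathcal V,\quad\|\theta\|,\|A\|\le\Gamma,\quad|\det A|\ge1/\Gamma,\\ \|E\|\le2\eta,\quad\widetilde\Phi(\theta)=M(v)A+E\end{array}\right\}$$
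projects onto a set of gains with volume at least $\Gamma^{-\mathrm{poly}(p)}$. The set $Z$ has $\mathrm{poly}(p)$ variables, and its complexity is at most $H\,\mathrm{poly}(p)\le\Gamma^{\mathrm{poly}(p)}$.

*Step 3: choosing solutions smoothly.* Lemma 3.4 gives analytic solutions $\theta(v),A(v),E(v)$ near some $v_0\in\mathcal V$. Freeze the inactive gains at their values in $v_0$. Work in the ring of Taylor expansions at $v_0$ in the active gains, modulo terms of degree above $T$.

The sum of the absolute values of the coefficients is a submultiplicative norm on this ring. In this norm, the entries of $M$ and $A$ are at most $\Gamma^{\mathrm{poly}(p)}$, and those of $E$ are at most $\eta\Gamma^{\mathrm{poly}(p)}$. The constant term of $\det A$ has absolute value at least $1/\Gamma$. So $\det A$ is inverted by a geometric series with $T+1$ terms, and its inverse has norm at most $\Gamma^{\mathrm{poly}(p)}$.

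*Step 4: the contradiction.* Each $F_\pi$ has degree $t$. By (2) and Lemma 5.2, there are real numbers $\lambda_\pi$ with $\max_\pi|\lambda_\pi|=1$ such that, in this ring,
$$\sum_\pi\lambda_\pi F_\pi(MA+E)=\sum_\pi\lambda_\pi F_\pi(\widetilde\Phi(\theta(v)))=0.$$
Part 1 of Lemma 5.4 now gives
$$\Psi:=\sum_\pi\lambda_\pi F_\pi(M)=(\det A)^{-r}\sum_\pi\lambda_\pi\big(F_\pi(MA)-F_\pi(MA+E)\big).$$
The last sum expands into at most $2^{\mathrm{poly}(p)}$ products, each containing an entry of $E$. Hence $\Psi$ has norm at most $\eta\Gamma^{\mathrm{poly}(p)}$.

The polynomial $\Psi$ has degree at most $T$, so truncation has lost none of it. Moving the center of expansion from $v_0$ to zero multiplies its norm by at most $3^T$. Part 2 of Lemma 5.4 therefore gives $1\le\eta\Gamma^{\mathrm{poly}(p)}$. This is false when $C_1$ is large enough. ∎

### 5.5 Exact Sampling

**Theorem 5.6 (Exact lower bound).** For almost every $v\in\mathcal V$, every generator with a shallow architecture has total variation distance one from $\mu_v$.

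*Proof.* Fix a shallow $\mathcal A$ and a set $S$. Suppose that
$$\Phi_S(\theta)=M(v)A\quad\text{for some admissible $\theta$ and invertible $A$}.\tag{3}$$
Then $v\in\mathrm{Bad}(\mathcal A,S,\Gamma)$ for all large integers $\Gamma$. By Proposition 5.5, such $v$ form a null set. There are countably many pairs $(\mathcal A,S)$, so for almost every $v$, equation (3) fails for all of them. Fix such a $v$, and let $\mathcal W$ be the column space of $M(v)$.

Let $G$ be a generator with a shallow architecture. Fixing a piece of every tokenwise map divides the noise space into countably many Borel sets. On each such set $U$, the generator agrees with a smooth map $G'$ defined on an open superset, and Lemma 5.1 applies to $G'$.

The gradient of a smooth function vanishes almost everywhere on its zero set. Apply this to the components of $G'$ orthogonal to $\mathcal W$. At almost every $\xi\in U$ with $G(\xi)\in\mathcal W$, the columns of $DG'(\xi)$ then lie in $\mathcal W$. They cannot span $\mathcal W$, since $m$ of them would satisfy (3).

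These $\xi$ are thus critical points of the projection of $G'$ onto $\mathcal W$. By Sard's theorem, their images form a null subset of $\mathcal W$. Taking the union over $U$, we obtain a null set $\mathcal Z\subset\mathcal W$ with $\Pr[G(\xi)\in\mathcal W\setminus\mathcal Z]=0$. But $\mu_v(\mathcal W\setminus\mathcal Z)=1$. ∎

### 5.6 Approximate Sampling

**Theorem 5.7 (Approximate lower bound).** There is an absolute integer $C_2\ge2$ such that the following holds for every integer $p\ge n$, with $\epsilon=2^{-p^{C_2}}$. With probability at least $1-2^{-p}$ over uniform $v\in\mathcal V$, every $p$-regular generator $G$ with a shallow architecture satisfies
$$\Pr\big[\|G(\xi)-Y\|\le\epsilon\big]<1/2$$
under every coupling of $\xi$ with $Y\sim\mu_v$.

*Proof.* Every $\mathrm{poly}(p)$ below is independent of $C_2$, and we may assume $p^{C_2+1}\le2^p$. Suppose that under some coupling the event $\|G(\xi)-Y\|\le\epsilon$, which we call success, has probability at least $1/2$. We show that $v$ lies in one of the sets of Proposition 5.5.

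Write $Y=M(v)x$. Let $G_0$ be the first patch of $G$, and define
$$\phi=B_0(v)^{-1}G_0,\qquad\psi=G-M(v)\phi .$$
On success, $\|\phi(\xi)-x\|\le n\epsilon$ and $\|\psi(\xi)\|\le n^2\epsilon$.

*Step 1: one small cube.* We have $\Pr[\|\xi\|\le p]\ge0.9$. Partition this box into cubes of side $\delta=2^{-4p}$. Some cube $Q$ has conditional success probability at least $0.4$. On $Q$, the Gaussian density is at least $2^{-\mathrm{poly}(p)}$ and varies by a factor of at most two. The density of $x$ is at most one. Consequently:

- (i) $\|\psi\|\le n^2\epsilon$ on at least one fifth of $Q$.
- (ii) The $n\epsilon$-neighborhood of $\phi(Q)$ has volume at least $2^{-\mathrm{poly}(p)}$.

Let $\widetilde\phi,\widetilde\psi$ be the Taylor polynomials of degree $\kappa=p^{C_2-1}$ at the center of $Q$. Both $\phi$ and $\psi$ are bounded by $2^{2p}$ on the polydisc of radius $2^{-p}$ about this center. By Cauchy's estimate, their Taylor remainders on the polydisc of radius $\delta$ are at most $2^{2p+1-3p(\kappa+1)}\le\epsilon^3$. A second application shows that the remainders and their first derivatives are at most $\epsilon$ on $Q$.

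*Step 2: the Jacobian is nearly tangent.* By (i) and Lemma 3.3,
$$\max_Q\|\widetilde\psi\|\le(20p)^\kappa\cdot2n^2\epsilon\le\epsilon^{2/3}.$$
The derivative bound of the same lemma then gives $\|D\psi\|\le\epsilon^{1/2}$ throughout $Q$.

*Step 3: the Jacobian has a large minor.* Consider the polynomial map
$$(\xi,w)\longmapsto\widetilde\phi(\xi)+2n\epsilon w\qquad\text{on }Q\times[-1,1]^m.$$
By (ii), its image has volume at least $2^{-\mathrm{poly}(p)}$. Its graph has complexity and coordinates bounded by $2^{\mathrm{poly}(p)}$. Apply Lemma 3.4 to this graph with $T=1$, projecting onto the image. We obtain a local right inverse $(\sigma_\xi,\sigma_w)$ whose derivatives at some point are at most $2^{\mathrm{poly}(p)}$.

At the corresponding $\xi\in Q$, the chain rule gives
$$\|D\phi(\xi)\,D\sigma_\xi-I_m\|\le\epsilon\,2^{\mathrm{poly}(p)}.$$
For large $C_2$, the product therefore has determinant at least $1/2$. By the Cauchy–Binet formula, some set $S$ of $m$ columns of $D\phi(\xi)$ forms a matrix $A$ with $|\det A|\ge2^{-\mathrm{poly}(p)}$. Regularity gives $\|A\|,\|\theta\|\le2^{\mathrm{poly}(p)}$ at this $\xi$. By Step 2,
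$$\|\Phi_S(\theta)-M(v)A\|\le\epsilon^{1/2}.$$

*Step 4: union bound.* Choose an absolute integer $C_3$ so that $\Gamma=2^{p^{C_3}}$ exceeds the bounds on $\|A\|$, $\|\theta\|$ and $1/|\det A|$, and also exceeds $2^p$ times the number of pairs $(\mathcal A,S)$. Take $C_2>C_1+C_3$ large enough for Step 3. Then $v\in\mathrm{Bad}(\mathcal A,S,\Gamma)$. By Proposition 5.5, the union of these sets has volume at most $2^{-p}$. ∎

### 5.7 Matching Constructions

The constructions use only attention, position-dependent affine maps and copying. They do not use the general wiring allowed in the lower bounds.

**Lemma 5.8 (Sparse linear maps in one block).** Suppose each of $s$ tokens stores $w\ge2$ numbers. Consider a linear map on these $sw$ numbers in which each output depends on at most $w$ inputs. Three layers of width $w^3$ and size at most $3s$ compute this map exactly, using masked attention. Without masks, they compute a linear map that converges to it exponentially fast in the magnitude of the queries.

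*Proof.* Each output token needs at most $w^2$ input tokens. Use $w^2$ heads of dimension $w$, each of which copies one needed token. The first tokenwise layer prepares the queries, keys and values. The last tokenwise layer forms the required linear combinations.

A mask with one entry in each row makes the copying exact. Without a mask, and for $s\ge2$, give position $j$ the key $(\cos(2\pi j/s),\sin(2\pi j/s))$. Let each query be $\beta$ times the key of its desired position. The other positions then receive total weight at most $s\exp(-8\beta/s^2)$. These weights do not depend on the stored numbers, so the resulting map is linear. ∎

**Lemma 5.9 (Sampling the butterfly).** For every $v\in\mathcal V$ and all $L,R\ge1$, each of the following can sample $\mu_v$ exactly.

- **Part 1.** An $(L,d)$-VAR generator with $\log d=6\lceil\sqrt{h/(2L)}\,\rceil$.
- **Part 2.** An $(R,d)$-full-resolution generator with $\log d=3\lceil h/R\rceil$.
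- **Part 3.** A one-block causal transformer of width $O(\log n)$ that emits $n+hm$ real tokens one at a time.

With no masks, apart from the causal mask in Part 3, they reach Wasserstein error $\epsilon$ using weights of magnitude $\mathrm{poly}(n,\log(1/\epsilon))$.

*Proof.* Store the $n$ numbers of the current stage, at most $w$ in each token, where $w$ is a power of two. After $\log w$ more stages, each number depends on $w$ stored numbers. By Lemma 5.8, one block advances $\log w$ stages. The first block reads $x$ from the noise and absorbs stage zero. The last block writes one pixel to each token.

**Part 1.** Let $e=\lceil\sqrt{h/(2L)}\,\rceil$ and $w=4^e$. Each of the last $e$ scales has at least $n/w$ tokens, and nearest-neighbor upsampling preserves the stored numbers. These scales provide $eL$ blocks, which suffice for $2e^2L\ge h$ stages.

**Part 2.** Take $w=2^{\lceil h/R\rceil}$.

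**Part 3.** Emit tokens $(i,j)$ in raster order, for $-h\le i<4m$ and $0\le j<m$. One channel holds $x_j$, which is fresh noise in the first row and is copied afterwards. For $0\le u\le h$, channel $u$ holds $y_{i+h-u,u,j}$, or zero if that patch does not exist.

Channel zero is a multiple of $x_j$. Channel $u\ge1$ is a linear combination of two values in channel $u-1$ of the previous row. So $2h+1$ copying heads suffice. Channel $h$ of the last $n$ tokens is the image.

For the final claim, use the unmasked heads of Lemma 5.8 and couple the generator to the target through the same $x$. At most $n$ linear maps of norm $\mathrm{poly}(n)$ are composed, so $\beta=\mathrm{poly}(n,\log(1/\epsilon))$ suffices. ∎

### 5.8 Main Result

**Theorem 5.10 (Depth–width law for VAR).** There are absolute constants $c,C>0$ such that the following holds for uniform $v\in\mathcal V$.

- **Part 1.** With probability one, every $(L,d)$-VAR generator with
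$$L\log^2d\le c\log n$$
has total variation distance one from $\mu_v$.
- **Part 2.** For each integer $p\ge n$, with probability at least $1-2^{-p}$, every such generator that is $p$-regular has Wasserstein distance at least $2^{-p^C}$ from $\mu_v$.
- **Part 3.** Parts 1 and 2 also hold for $(R,d)$-full-resolution generators with $R\log d\le c\log n$.
- **Part 4.** With probability one, for all $L$ and $R$, the least width that samples $\mu_v$ is $2^{\Theta(1+\sqrt{(\log n)/L})}$ for VAR generators and $2^{\Theta(1+(\log n)/R)}$ for full-resolution generators.

In particular, for constant $L$, VAR needs width $2^{\Theta(\sqrt{\log n})}$. A full-resolution generator with only $h=K-1$ blocks needs width at most $8$, and a one-block next-token transformer needs width $O(\log n)$.

*Proof.* The weighted depth of an $(L,d)$-VAR generator is at most
$$4L\sum_{j\ge0}\log\big(1+9d^{C_0}4^{-j}\big)=O(L\log^2d).$$
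Indeed, the first $O(\log d)$ terms are each $O(\log d)$, and the remaining terms sum to $O(1)$. The weighted depth of an $(R,d)$-full-resolution generator is at most $4R\log(1+9d^{C_0})=O(R\log d)$.

For small enough $c$, the generators in Parts 1–3 therefore have shallow architectures, and Theorems 5.6 and 5.7 apply. Part 4 follows from Parts 1 and 3, the convention $d\ge2$, and Lemma 5.9. ∎

**Remark 5.11 (Rational gains).** Rounding each gain to $\mathrm{poly}(p)$ bits moves $\mu_v$ by less than half the distance in Part 2. So for $p=\mathrm{poly}(n)$, the approximate separation is witnessed by a target with a description of polynomial length.

## 6 Polynomial Width for Narrow Tokens

Theorem 5.10 lets the entire hidden state pass from one scale to the next. In the generation loop of [TJY+24], the hidden states at every scale are functions of the previously emitted tokens, computed by one pass of the transformer. Section 6.1 formalizes this restriction for real tokens. Section 6.2 shows that it leads to a polynomial lower bound for exact conditional generation.

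### 6.1 Definitions

**Definition 6.1 (Narrow-token VAR).** Let $\chi\ge2$. Given a real prompt $v$, scale $k$ emits
$$z_k=\mathsf{TF}_k(z_0,\dots,z_{k-1},\xi_k;v)\in\mathbb R^{4^k\times\chi},$$
where $\xi_k$ is fresh Gaussian noise. The image is $\mathsf{Dec}(z_0,\dots,z_K;v)$. Each $\mathsf{TF}_k$, and also $\mathsf{Dec}$, has width $d$ and at most $L$ blocks, which may all be at full resolution. The tokenwise maps are jointly smooth in their input and $v$. The convolution weights and biases are smooth in $v$.

This definition permits an arbitrary smooth prompt encoder.

In the *filtering task*, the prompt is a gain vector $v\in(-2,2)^{n(h+1)}$. The required output is the two-channel image $(x,B(v)x)$, where $x\sim\mathcal N(0,I_n)$ and $B(v)=\mathrm{diag}(B_0(v),\dots,B_{4m-1}(v))$.

### 6.2 Lower Bound

**Theorem 6.2 (Polynomial width).** A narrow-token VAR model that solves the filtering task exactly for every prompt has
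$$d\ge n^{\Omega(1/(L\log\chi))}.$$
Width $2^{O(1+(\log n)/L)}$ suffices, even for $\chi=2$.

*Proof.* For the upper bound, run the construction in Part 2 of Lemma 5.9 inside the last scale. Use independent noise for each patch, and keep a copy of $x$. All coefficients are polynomials in $v$.

For the lower bound, set $a=\lceil120\log d\rceil$. If $a>h/4$, then $d\ge n^{\Omega(1)}$ and we are done. Otherwise use the notation of Section 5.3. Let $v_0$ have all active gains equal to zero and all other gains equal to one.

*Step 1: most randomness enters late.* Write the output as $(x,y)$. By continuity, $y=B(v)x$ for all noise vectors and prompts. At $v_0$, the vector $x$ has a density. By Sard's theorem, its Jacobian with respect to the noise has rank $n$ at some noise vector, which we fix.

Let $e=\lceil\log_4(11\chi)\rceil$. The noise of scales $k\le K-e$ affects the image only through their emitted tokens. These contain at most $\frac43\chi n4^{-e}\le n/8$ numbers. Hence the Jacobian $J(v)$ of $x$ with respect to the noise of the last $e$ scales has rank at least $7n/8$ at $v_0$.

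The corresponding Jacobian of $y$ is $B(v)J(v)$. By Lemma 5.1, it is a local function of the sites of at most $4(e+1)L$ layers, each of size at most $9n$. These site parameters are smooth in $v$.

*Step 2: exposing the butterfly.* Choose a set $I$ of at least $7n/8$ coordinates and a constant matrix $A$ such that the rows of $J(v_0)A$ indexed by $I$ form the identity. Keep the inactive gains at one, and keep the stage-zero gains outside $I$ at zero. Vary the remaining active gains.

The columns of $B(v)$ outside $I$ now vanish, and its other nonzero entries are monomials of degree $g+1$. So the lowest-order part of $B(v)J(v)A$ consists of the columns of $B(v)$ indexed by $I$. Multiplication by the constant matrix $A$ preserves locality.

*Step 3: counting.* Put $t=n/b$ and $T=(g+1)t$. In each patch, choose the residue class with the fewest positions outside $I$. The chosen classes contain $t$ positions in total, of which at most $t/8$ lie outside $I$.

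By Lemma 5.3, there are at least $2^{th/4}$ ways to choose a routing in every patch. Each restriction to $I$ has at most $m^{t/8}$ extensions. So there are at least $2^{th/8}$ distinct restrictions.

For each restriction, multiply the entries of $B(v)J(v)A$ that its paths select. By Part 2 of Lemma 5.3, the lowest-order parts of these products are distinct monomials of a common degree at most $T$. Their Taylor polynomials are therefore linearly independent. Lemma 5.2 gives
$$\frac{th}8\le8t\Lambda_t+5T\log d\le8t\Lambda_t+\frac{th}{12}.$$
Thus
$$\frac h{192}\le\Lambda_t\le4(e+1)L\log(1+9b/2)=O(L\log\chi\log d),$$
which proves the theorem. ∎

## 7 Conclusion

We determined, up to constants in the exponent, the width that a real-valued VAR model needs to sample a Gaussian butterfly image. The tradeoff is $L\log^2d=\Theta(\log n)$, compared with $R\log d=\Theta(\log n)$ at full resolution. On this target, only the last $O(\log d)$ scales supply useful depth. This separates next-scale generation from full-resolution and next-token generation without any complexity assumption.

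It remains open whether such a separation holds at constant accuracy or for purely discrete images. It is also open whether the polynomial bound for narrow tokens holds without a prompt.
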